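# IHT, the easy way: a short convergence proof for accelerated Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Khanna and Kyrillidis that iterative hard thresholding (IHT) with momentum converges linearly under a restricted isometry property of order $3k$. The algorithm, the step size and the range of the momentum parameter are theirs. The proof consists of one inner-product estimate and one scalar induction, and it covers sparse, block-sparse and low-rank signals. It also removes the spectral gap from the iteration count.

## 1. Introduction

Momentum is cheap to add to a first-order method, but it complicates the analysis, since each error now depends on the previous two. We show that, for IHT under restricted isometry, the extra work amounts to a few lines.

The problem of interest is
$$
\underset{x}{\text{minimize}}\quad f(x):=\tfrac12\|b-\Phi x\|^2\quad\text{subject to}\quad x\in\Sigma_k, \tag{1}
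$$
where $\Sigma_k$ consists of the signals built from at most $k$ atoms. Khanna and Kyrillidis [1, Theorem 1] state that, without noise, accelerated IHT comes within distance $\zeta$ of the solution $x^\star$ after
$$
O\!\left(\log\frac{1+\xi(1+2\tau)}{\zeta\,(|\lambda_1|-|\lambda_2|)}\right) \tag{2}
$$
iterations. Here $\tau$ is the momentum, $\xi$ measures the conditioning of $\Phi$, and $\lambda_1\ge\lambda_2$ are the roots of $t^2=\xi|1+\tau|\,t+\xi|\tau|$. The norm $\|x^\star\|$ is treated as a constant.

Their proof lifts an error recursion to a $2\times2$ system, classifies and bounds its eigenvalues, derives a closed form for the matrix powers, and sums a matrix series. We use none of these steps.

- **One induction solves the recursion.** We compare the errors with a geometric sequence. For sparse and block-sparse signals this gives $\|x_T-x^\star\|\le\lambda_1^T\|x^\star\|$, with no prefactor.
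- **One estimate produces the recursion.** We separate the two errors in the momentum term before applying restricted isometry. Each inner product then involves only three $k$-sparse signals, so order $3k$ suffices and no supports need to be tracked.
- **The active set may miss part of the solution.** The proof in [1] replaces $\Phi x^\star$ by $\Phi_{\mathcal T_i}x^\star$, which presupposes that the active set $\mathcal T_i$ contains the support of $x^\star$. Our argument does not need this.

The whole argument is the proof of Theorem 1 together with Appendix A. It cites only textbook facts about singular values, and those only in the low-rank case.

## 2. Problem statement

### 2.1. Low-dimensional structures

Let $\mathcal A$ be a set of atoms in a Euclidean space, and let $\Sigma_j$ be the set of linear combinations of at most $j$ atoms. Then $\Sigma_j$ is closed under scalar multiplication, and $\Sigma_j+\Sigma_l\subseteq\Sigma_{j+l}$. We write $\Pi_j(x)$ for a point of $\Sigma_j$ nearest to $x$. It is assumed to exist, and ties may be broken arbitrarily.

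The algorithm also needs supports, and a restriction $P_{\mathcal S}$ to a support $\mathcal S$. For the three models of [1] these are as follows.

*Plain sparsity.* A support is a set of coordinates, and $P_{\mathcal S}$ erases the other coordinates. The map $\Pi_k$ keeps $k$ entries of largest magnitude.

*Block sparsity.* The coordinates are partitioned into groups. Everything is as above, with groups in place of entries and Euclidean norms in place of magnitudes.

*Low rank.* The norm is the Frobenius norm, and $\Pi_k$ truncates the singular value decomposition. The support of a matrix is its set of singular pairs with nonzero singular value. Let $L$ and $R$ be the orthogonal projectors onto the spans of the left and right vectors in $\mathcal S$. Then
$$
P_{\mathcal S}\,x=x-(I-L)\,x\,(I-R).
$$
This is the definition in [3, Eq. (6)], from which [1] takes the matrix algorithm. Our proof applies equally to the one-sided versions $Lx$ and $xR$ of [3, Section 4.4].

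### 2.2. Loss function $f$

We assume the restricted isometry property (RIP) of order $3k$: for some $0<\alpha<\beta$,
$$
\alpha\|z\|^2\le\|\Phi z\|^2\le\beta\|z\|^2\qquad(z\in\Sigma_{3k}).
$$
Set
$$
\mu=\frac{2}{\alpha+\beta},\qquad \delta=\frac{\beta-\alpha}{\beta+\alpha},\qquad \xi=2\delta,\qquad M=I-\mu\Phi^\top\Phi .
$$
Thus $\xi=2(\kappa-1)/(\kappa+1)$ with $\kappa=\beta/\alpha$, as in [1]. In this notation the RIP reads
$$
|\langle z,Mz\rangle|\le\delta\|z\|^2\qquad(z\in\Sigma_{3k}). \tag{3}
$$

### 2.3. Optimization criterion

In (1), write $b=\Phi x^\star+\varepsilon$ with $x^\star\in\Sigma_k$. The count (2) concerns $\varepsilon=0$, but we can carry the noise along at no cost. We measure it by
$$
\nu:=\mu\sup\{\langle\Phi z,\varepsilon\rangle:\ z\in\Sigma_{2k},\ \|z\|\le1\}\ \le\ \mu\sqrt{\beta_{2k}}\,\|\varepsilon\|,
$$
where $\beta_{2k}$ is the upper RIP constant of order $2k$. Note that $\nu=0$ whenever $x^\star$ minimizes $f$ over the whole space, and in particular when $\varepsilon=0$.

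## 3. Accelerated IHT variant

The method is due to Kyrillidis and Cevher [2, 3].

> **Algorithm 1.** Set $x_{-1}=x_0=0$. For $i=0,\dots,T-1$:
>
> 1. $u_i=x_i+\tau(x_i-x_{i-1})$ and $\mathcal U_i=\operatorname{supp}(u_i)$;
> 2. $\mathcal T_i=\mathcal U_i\cup\operatorname{supp}\Pi_k\big((I-P_{\mathcal U_i})\nabla f(u_i)\big)$;
> 3. $\bar u_i=u_i-\mu P_{\mathcal T_i}\nabla f(u_i)$;
> 4. $x_{i+1}=\Pi_k(\bar u_i)$.

With $\varphi=(1+\sqrt5)/2$, the momentum prescribed in [1] satisfies $|\tau|\le(1-\varphi\sqrt\xi)/(\varphi\sqrt\xi)$. Equivalently,
$$
\xi\,(1+|\tau|)^2\le\varphi^{-2}. \tag{4}
$$

Omitting $P_{\mathcal T_i}$ from step 3 gives the *full-gradient variant*, which makes sense for every atomic set. The optional debias step of [1] is treated in Appendix B.

## 4. Theoretical study

We first bound the effect of one iteration and then deduce convergence. Define
$$
c=\begin{cases}
1&\text{for Algorithm 1 with plain or block sparsity,}\\
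1&\text{for the full-gradient variant with any }\mathcal A,\\
1+\sqrt2&\text{for Algorithm 1 with low rank,}
\end{cases}
$$
and put
$$
p=c\,\xi\,|1+\tau|,\qquad q=c\,\xi\,|\tau|,\qquad e_i=\|x_i-x^\star\|.
$$

**Lemma 1 (Iteration invariant).** *Under (3), for every $\tau$ and every $i\ge0$,*
$$
e_{i+1}\le p\,e_i+q\,e_{i-1}+2c\,\nu .
$$

*Proof ideas.* The full gradient step misses $x^\star$ by a combination of $M(x_i-x^\star)$, $M(x_{i-1}-x^\star)$ and noise. We pair each term with $x_{i+1}-x^\star$ separately. Restricting the gradient changes nothing for vectors. For matrices it discards only a tail of singular values, which the same estimate controls. The proof is in Appendix A.

**Theorem 1.** *Assume (3) and (4), and let $\lambda$ be the larger root of $t^2=pt+q$. Then $0<\lambda\le\sqrt c/\varphi<0.97$, and for all $T\ge0$,*
$$
\|x_T-x^\star\|\le\lambda^T\|x^\star\|+\frac{2c\,\nu}{1-p-q}. \tag{5}
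$$
*In particular, if $\nu=0$, then $\|x_T-x^\star\|\le\zeta$ for all $T\ge\log(\|x^\star\|/\zeta)/\log(1/\lambda)$.*

*Proof.* By (4), and since $1+\sqrt2<\varphi^2$,
$$
0<p+q\le c\,\xi(1+|\tau|)^2\le c/\varphi^2<1 .
$$
Hence $0<\lambda<1$, and $\lambda^2=p\lambda+q\le c/\varphi^2$.

Call the right side of (5) $E_T$. By the choice of $\lambda$, we have $E_{i+1}=pE_i+qE_{i-1}+2c\nu$. Also $e_{-1}=e_0=\|x^\star\|\le E_0\le E_{-1}$. Since $p,q\ge0$, Lemma 1 and induction give $e_T\le E_T$. ∎

*Theorem 1 implies (2).* Since $\lambda_2\le0\le\lambda_1$, condition (4) gives
$$
|\lambda_1|-|\lambda_2|=\xi|1+\tau|<\tfrac12<1+\xi(1+2\tau).
$$
So the logarithm in (2) is at least $\log(1/\zeta)$, while Theorem 1 needs $O(\log(\|x^\star\|/\zeta))$ iterations with an absolute implied constant. Our count stays finite at $\tau=-1$, where the gap in (2) vanishes.

When $c=1$, we have $\lambda=\lambda_1$, the contraction factor that appears in the proof in [1]. For Algorithm 1 with low rank, $\lambda$ is larger than $\lambda_1$. However, $\lambda\le\min(c\lambda_1,0.97)$, so $\log(1/\lambda)$ and $\log(1/\lambda_1)$ agree up to an absolute constant factor.

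## 5. Related work

*Plain IHT.* RIP guarantees for IHT go back to Blumensath and Davies [4]. Expanding the projection inequality and applying the bilinear form of the RIP is the argument of Foucart [5], and it is also the starting point of [1]. Oymak, Recht and Soltanolkotabi [6] give a version for general constraint sets. For sparse vectors and $\tau=0$, Lemma 1 is essentially Foucart's estimate.

*Restricted gradients.* The idea that thresholding the restricted step reproduces thresholding the full step comes from Kyrillidis and Cevher; see [3, Eq. (16)]. We prove and use this identity for vectors only. For matrices, Weyl's inequality takes the place of an active subspace expansion lemma such as [3, Lemma 6]. Zhang, Khanna, Kyrillidis and Koyejo [7] point out that the active set need not contain the optimal support, and they work with the full gradient.

*Momentum variants.* Second-order error recursions already appear in [3, Theorem 3]. Rates free of the spectral gap are known for neighbouring algorithms. The one in [7] is for a nonnegative variant with line search, and involves RIP constants of order $4k$.

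The shortest related analysis we know is that of heavy-ball IHT by Sun, Zhou, Zhao and Meng [8]. It treats sparse vectors with the full gradient, under the weaker condition $\delta_{3k}<1/\varphi$. It combines the sharp golden-ratio bound for hard thresholding (see [9]) with a separate lemma that contracts a weighted sum of consecutive errors. The recent analysis in [10] also uses the golden-ratio bound, together with the eigenvalues of a $2\times2$ system.

Our proof needs neither that bound nor a two-term potential. Its ingredients, including the comparison of a recursive inequality with an exact solution, are standard. Our contribution is to show that they suffice for the theorem of [1], in all three models and at order $3k$.

## 6. Overview and future directions

Linear convergence of accelerated IHT follows from polarization, the definition of a projection, and induction. The golden ratio in (4) serves only to ensure $p+q<1$. Like the bound in [1], ours does not show that momentum improves on plain IHT. We also do not know whether $c=1$ is valid for low-rank matrices with the restricted gradient.

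## Appendix A. Proof of Lemma 1

Fix $i$, write $h_j=x_j-x^\star$, and let $g=u_i-\mu\nabla f(u_i)$ be the full gradient step. Then
$$
w:=g-x^\star=(1+\tau)Mh_i-\tau Mh_{i-1}+\mu\Phi^\top\varepsilon .
$$
With $d=\delta|1+\tau|e_i+\delta|\tau|e_{i-1}+\nu$, we must show that $e_{i+1}\le2cd$.

**The estimate.** Every $h_j$ lies in the cone $\mathcal K=\Sigma_k+\mathbb Rx^\star\subseteq\Sigma_{2k}$. If $y,z\in\mathcal K$ are unit vectors, then $y\pm z\in\Sigma_{3k}$, so (3) gives
$$
|\langle y,Mz\rangle|=\tfrac14\big|\langle y+z,M(y+z)\rangle-\langle y-z,M(y-z)\rangle\big|
\le\tfrac\delta4\big(\|y+z\|^2+\|y-z\|^2\big)=\delta. \tag{6}
$$
Bounding the three terms of $w$ separately, we obtain
$$
\langle z,w\rangle\le d\,\|z\|\qquad(z\in\mathcal K). \tag{7}
$$
If $x_{i+1}$ is a point of $\Sigma_k$ nearest to some $v$, then expanding $\|x_{i+1}-v\|^2\le\|x^\star-v\|^2$ yields
$$
e_{i+1}^2\le2\langle h_{i+1},v-x^\star\rangle. \tag{8}
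$$
Whenever we may take $v=g$, (7) and (8) give $e_{i+1}\le2d$. This settles the full-gradient variant.

**The restriction.** In Algorithm 1, put $Q=I-P_{\mathcal U_i}$. Since $Qu_i=0$, we have $Qg=-\mu Q\nabla f(u_i)$. Therefore
$$
\bar u_i=P_{\mathcal T_i}\,g,\qquad \mathcal T_i=\mathcal U_i\cup\operatorname{supp}\Pi_k(Qg).
$$

*Plain and block sparsity.* Any nonzero entry or block of $g$ erased by $P_{\mathcal T_i}$ is no larger than each of the $k$ kept by $\Pi_k(Qg)$. So $\Pi_k(\bar u_i)$ is also a nearest point to $g$, and we may take $v=g$.

*Low rank.* Let $\sigma_j$ denote the $j$-th largest singular value. We use three standard facts:

- $\sigma_{j+k}(X+Y)\le\sigma_j(X)$ if $\operatorname{rank}Y\le k$ (Weyl; [11, Theorem 3.3.16]).
- Multiplication by an orthogonal projector increases no singular value (same reference).
- $|\langle Z,X\rangle|\le\|Z\|\,\|\Pi_jX\|$ if $\operatorname{rank}Z\le j$ (Eckart–Young).

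The singular vectors added in step 2 are orthogonal to those in $\mathcal U_i$. Hence the erased part is $r:=g-\bar u_i=Qg-\Pi_k(Qg)$. As $Qg=Qw+Qx^\star$ and $\operatorname{rank}Qx^\star\le k$,
$$
\sigma_j(r)=\sigma_{j+k}(Qg)\le\sigma_j(Qw)\le\sigma_j(w).
$$
Taking $z=\Pi_kw$ in (7) shows that $\|\Pi_kw\|\le d$, so $\|\Pi_{2k}r\|\le\|\Pi_{2k}w\|\le\sqrt2\,d$. Since $\operatorname{rank}h_{i+1}\le2k$, (8) with $v=\bar u_i$ gives
$$
e_{i+1}^2\le2\langle h_{i+1},w-r\rangle\le2(1+\sqrt2)\,d\,e_{i+1}. \qquad∎
$$

## Appendix B. The optional debias step

The algorithm in [1] may replace $x_{i+1}$ by the minimizer $\tilde x$ of $f$ over the linear span of its active atoms or groups. That option is not analysed there, but the noiseless theorem survives it, by an estimate from [12] that we reprove here.

Let $\nu=0$, $\tilde h=\tilde x-x^\star$ and $y=\tilde x-x_{i+1}\in\Sigma_k$. Optimality gives $\langle\nabla f(\tilde x),y\rangle=0$. By (6), $\langle\tilde h,y\rangle=\langle M\tilde h,y\rangle\le\delta\|\tilde h\|\|y\|$, and so
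$$
\|x_{i+1}-x^\star\|^2=\|\tilde h-y\|^2\ge\|\tilde h\|^2-2\delta\|\tilde h\|\|y\|+\|y\|^2\ge(1-\delta^2)\|\tilde h\|^2 .
$$
By (4), $\delta\le1/(2\varphi^2)$, so debiasing multiplies the error by at most $1.02$. Appendix A uses nothing about $x_i$ and $x_{i-1}$ except that they lie in $\Sigma_k$. As $1.02(1+\sqrt2)<\varphi^2$, Lemma 1 and Theorem 1 hold for $\nu=0$ with $c$ replaced by $1.02c$.

## Appendix C. Two toy examples

These examples explain the form of our statements. They are not part of the proof.

*The restricted gradient can fail for arbitrary atoms.* One could read the theorem of [1] as covering every atomic set, with $P_{\mathcal S}$ the projector onto the linear span of $\mathcal S$. In that generality it is false.

Take $k=1$, $\tau=0$, $\varepsilon=0$, $t=1/10$, and
$$
a_1=(1,0,0),\quad a_2=x^\star=(1,t,0),\quad a_3=(0,1,2),\qquad
\Phi^\top\Phi=\begin{pmatrix}1&-t&0\\-t&1&0\\0&0&1\end{pmatrix}.
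$$
Then $\mu=1$ and $\xi=1/5$, so (4) holds. With $s=1-t^2$ we have $-\nabla f(0)=sa_1$. Hence $x_1=sa_1$ and $-\nabla f(x_1)=(0,st,0)$. Step 2 selects $a_3$, because $1/\sqrt5>t/\sqrt{1+t^2}$, and so $\bar u_1=s(1,t/5,2t/5)$. Its inner products with the normalized atoms are
$$
s,\qquad s\,\frac{1+t^2/5}{\sqrt{1+t^2}},\qquad \frac{st}{\sqrt5}.
$$
The first is the largest, so $x_i=sa_1\ne x^\star$ for all $i\ge1$. For this reason we claim convergence of Algorithm 1 only for the restrictions of Section 2.1, and use the full gradient for general $\mathcal A$.

*The noise constant in [1] is too small.* For $c=1$, Lemma 1 has noise term at most $2\mu\sqrt{\beta_{2k}}\|\varepsilon\|$. The corresponding lemma of [1] has half of this, a factor 2 being lost when the value of $\mu$ is substituted.

To see that the smaller constant fails, take $\Phi=I_2$, $\alpha=0.99$, $\beta=1.01$, $k=1$, $\tau=0$, $x^\star=(1,0)$ and $\varepsilon=(0,1)$. Then $x^\star$ solves (1). Breaking ties towards the second coordinate gives $x_i=(0,1)$, so $e_i=\sqrt2$ for all $i\ge1$. The smaller constant would force $\limsup e_i\le\sqrt{1.01}/0.98<1.03$. The noiseless count (2) is not affected.
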